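\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Ab}{\bar{A}}
\newcommand{\eps}{\varepsilon}

\title{Pseudo-likelihood community detection\\ from weak or arbitrary initial labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pseudo-likelihood method of Amini, Chen, Bickel and Levina was shown by its authors to be consistent after one step, for two communities. Later theory for likelihood refinement gives optimal error rates, but only from accurate initial labels. We analyze the full pseudo-likelihood iteration with fitted parameters, uniformly over initial labels that may depend on the graph. For a block model with any fixed number of communities and no nontrivial equitable partition, the iteration attains the optimal error exponent from every start. For almost every degree-corrected model, the conditional version attains the oracle exponent from every start whose association with the truth is at least a constant over the square root of the average degree. We also treat a growing number of communities, and find the exact asymptotics of the worst-case one-step error in the original setting, when the start or the contrast is weak.
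\end{abstract}

\section{Introduction}\label{secintro}

The stochastic block model \cite{HLL} and its degree-corrected extension \cite{KN} are the standard models for networks with communities. Their likelihoods are hard to maximize over the node labels, so in practice one starts from some labeling and improves it iteratively. This paper asks how good that labeling has to be.

Amini, Chen, Bickel and Levina \cite{ACBL} proposed to sum each row of the adjacency matrix over the current groups, fit a mixture model to these sums, and relabel the nodes. Their main theorems concern two communities of size $m=n/2$, with edge probabilities of order $a/m$ within and $b/m$ between them. Put $\tau^2=(a-b)^2/(a+b)$, and let $\Ec^\gamma$ be the set of labelings that are correct on exactly a fraction $\gamma$ of each community. For directed graphs they showed that one step, with supplied parameters, misclassifies a fraction $O(1/\{(1-2\gamma)^2\tau^2\})$ of the nodes, uniformly over $\Ec^\gamma$. The uniformity allows the start to be computed from the same graph. For undirected graphs they needed a further condition, which for $a>b$ forces $b<a/5$ and a start that is more than $5/6$ correct, up to relabeling. They left the case of $K>2$ communities open.

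The optimal error is now known to be exponentially small in the signal \cite{AS,ZZ16,GMZZ18}. It is attained by refining a spectral estimate with likelihood, pseudo-likelihood or variational updates \cite{GMZZ17,GMZZ18,ZA,ZZ20}. For a general connectivity matrix and fixed $K$, the most recent results we know are those of Liu, Wang and Yue \cite{LWY} and Zhou \cite{Z26}. All of this theory is local. The initial error is required to be $o(1/(K\log K))$ in \cite{GMZZ17}, below a small constant in \cite{LWY}, and of the order of the inverse degree in \cite{Z26}.

Less is known about poor starts. Wang et al.\ \cite{WZLZG} proved one-step strong consistency of a profile pseudo-likelihood method from a start that does not depend on the graph. Sarkar, Wang and Mukherjee \cite{SWM} studied random starts for variational inference with two equal classes. Closest to our aim is the work of Li and Le \cite{LL} on the planted partition model, with or without bounded degree corrections. They start from the true labels corrupted by independent noise of a fixed level, independent also of the graph, and obtain an exponential error bound with an unspecified constant in the exponent.

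We show that pseudo-likelihood reaches the sharp exponent without an accurate start, and we keep the uniformity of \cite{ACBL}. Our first step is a one-step bound for any $K\le\sqrt n$, any connectivity matrix and any degrees, which in particular removes the extra condition for undirected graphs (Theorem~\ref{thmone}). In the setting of \cite{ACBL} we determine the worst-case one-step error exactly (Theorem~\ref{thmexact}). It is only polynomially small, so iteration is necessary. The iteration attains the oracle exponent from every start that separates the communities slightly (Theorem~\ref{thmiter}). Our main result, Theorem~\ref{thmweak}, weakens this further. Apart from models with a certain symmetry, which we characterize, the unconditional method needs no assumption on the start, and the conditional method needs only a vanishing amount of association with the truth. For fixed $K$, the mixture fits we require can be computed by EM with random restarts.

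Several ingredients are borrowed. Bounding the Hellinger error of a near-maximizer by a union bound on likelihood ratios is classical \cite{BC,WS}. The splitting of an update into an oracle test and a perturbation follows \cite{LZ,GZ}, and a random remainder with small expectation is also used in \cite{LWY}. Equitable partitions are standard in graph theory \cite{GR}.

Section~\ref{secalg} describes the algorithms, and Section~\ref{secresults} states the results. The proofs are in Section~\ref{secproofs}, followed by a discussion in Section~\ref{secdisc}. Two technical bounds are deferred to the Appendix.

\section{Algorithms}\label{secalg}

Throughout, $2\le K\le\sqrt n$, the true labels $c\in[K]^n$ are deterministic, and all parameters may depend on $n$. As in the analysis of \cite{ACBL}, self-loops are allowed. The entries $A_{ij}\sim\operatorname{Ber}(p_{ij})$ are independent either for all $i,j$ (directed case), or for $i\le j$ with $A_{ji}=A_{ij}$ (undirected case). Every result below holds in both cases. We write the degree-corrected block model as
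\begin{equation}\label{eqmodel}
p_{ij}=\frac{w_iw_j}{W}B_{c_ic_j},\qquad W=\sum_iw_i=\sum_{i,j}p_{ij}=n\lambda,
\end{equation}
where $B$ is symmetric, $\lambda$ is the average expected degree, and the weights $w_i>0$ are specified below. Let $\mu_k=W^{-1}\sum_iw_i1\{c_i=k\}$, and let $Q$ be the matrix with entries $q_{kl}=B_{kl}\mu_l$ and rows $q_k$.

For a labeling $e\in[K]^n$, possibly with empty groups, define the block sums and the confusion matrix by
\[
b_{ir}(e)=\sum_jA_{ij}1\{e_j=r\},\qquad
\Gamma_{kr}(e)=\frac1{\mu_kW}\sum_jw_j1\{c_j=k,\ e_j=r\}.
\]
Put $Q(e)=Q\Gamma(e)$, with rows $q_k(e)$. The vector $b_i(e)=(b_{ir}(e))_r$ then has mean $w_iq_{c_i}(e)$.

\subsection{Pseudo-likelihood}

A \emph{fit} is a pair $(\pi,X)$, where $\pi$ is a probability vector on $[K]$ and $X$ has rows $x_1,\dots,x_K$ in a set $\Xc$. With the convention $0\log0=0$, its log pseudo-likelihood is
\begin{equation}\label{eqpl}
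\ell(\pi,X;e)=\sum_i\log\sum_k\pi_k\exp\ell_i(x_k;e),\qquad
\ell_i(x;e)=\sum_r\{b_{ir}(e)\log x_r-w_ix_r\}.
\end{equation}
The first of our two settings is the ordinary block model.
\begin{itemize}
\item[(U)] All weights equal $\lambda$, and $\Xc=[0,2n/\lambda]^K$.
\end{itemize}
In terms of the Poisson means $\lambda x_{kr}\in[0,2n]$, the function (\ref{eqpl}) is the unconditional pseudo-likelihood of \cite{ACBL}, up to an additive constant. Thus $\lambda$ need not be known.

\subsection{Pseudo-likelihood conditional on node degrees}

Any degree-corrected model with positive expected degrees can be put in the form (\ref{eqmodel}) with the following choice.
\begin{itemize}
\item[(C)] The weight $w_i$ is the expected degree of node $i$, and $\Xc$ is the probability simplex.
\end{itemize}
The rows of $Q$ now sum to one. The term $\sum_rw_ix_r$ is constant on $\Xc$, so (\ref{eqpl}) is the conditional pseudo-likelihood of \cite{ACBL}, and the weights need not be known. Unless stated otherwise, our results apply to both (U) and (C).

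\subsection{Fitting the mixture and updating the labels}\label{secfit}

We do not need (\ref{eqpl}) to be maximized exactly. Fix a constant $\xi\ge1$, and call a fit \emph{admissible} for $e$ if
\begin{equation}\label{eqadm}
\ell(\hat\pi,\hat X;e)\ge\sum_i\ell_i(q_{c_i}(e);e)-\xi n\log K.
\end{equation}
The fit with uniform $\pi$ and $X=Q(e)$ is admissible, and hence so is every maximizer of (\ref{eqpl}). EM steps preserve admissibility, since they do not decrease $\ell$.

A labeling $z$ is an \emph{update} of $e$ if, for some admissible fit,
\[
z_i\in\arg\max_k\{\log\hat\pi_k+\ell_i(\hat x_k;e)\}\qquad\text{for all }i.
\]
A \emph{run} is a sequence $e^{(0)},e^{(1)},\dots$ in which each term is an update of the previous one. The same graph is used in every round.

In practice one can use restarts from sampled rows, as is common for $K$-means \cite{AV}. A \emph{seed} is a fit with uniform $\pi$, built from $K$ independently sampled nodes $i_1,\dots,i_K$. In setting (U), sample uniformly and give component $k$ the Poisson means $b_{i_kr}(e)+1$. In setting (C), sample in proportion to the observed degrees $d_i$, and take $x_{kr}$ proportional to $b_{i_kr}(e)/d_{i_k}+1/\bar d$, where $\bar d$ is the mean degree. Draw several seeds, apply any number of EM steps to each, and keep the fit with the largest $\ell$.

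\section{Consistency results}\label{secresults}

We measure the error of a labeling by its mismatch ratio and a weighted version of it,
\[
M(z)=\min_\phi\frac1n\sum_i1\{\phi(z_i)\ne c_i\},\qquad
M_w(z)=\min_\phi\frac1W\sum_iw_i1\{\phi(z_i)\ne c_i\},
\]
where $\phi$ ranges over permutations of $[K]$. For nonnegative vectors let $h^2(x,y)=\sum_r(\sqrt{x_r}-\sqrt{y_r})^2$. Recall that $h$ is a metric, that $h^2$ is convex, and that $h$ does not increase when coordinates are deleted or added together. For probability vectors, $\|x-y\|_1\le2h(x,y)$. We use two measures of the information in a start,
\[
\Delta(e)=\lambda\min_{k\ne l}h^2(q_k(e),q_l(e)),\qquad
\delta(e)=\max_{k,l}\frac12\sum_r|\Gamma_{kr}(e)-\Gamma_{lr}(e)|.
\]
The first is positive when the block sums distinguish every pair of communities. The second is positive unless $e$ and $c$ are exactly independent under the weights $w_i/W$. Put $\kappa=(\xi+41)\log K$, and fix a constant $\beta\ge1$.
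\begin{itemize}
\item[(A1)] For every $k$, we have $1/(\beta K)\le\mu_k\le\beta/K$, and community $k$ has at least $n/(\beta K)$ nodes.
\end{itemize}

\begin{theorem}[One step]\label{thmone}
Assume \textup{(A1)}. With probability at least $1-\exp(-n)$, every $e\in[K]^n$ and every update $z$ of $e$ satisfy
\[
M_w(z)\le\frac{8\beta^2\kappa}{\Delta(e)}.
\]
\end{theorem}

\begin{rem}\label{remtwo}
By the \emph{two-block model} we mean two communities of size $m=n/2$, with $p_{ij}=a/m$ within and $b/m$ between them. Here $\lambda=a+b$, $M_w=M$, $\delta(e)=1-2M(e)$ and $\Delta(e)\ge\delta(e)^2\tau^2$. For $e\in\Ec^\gamma$, the rule studied in \cite{ACBL} is the majority vote among neighbors. Up to relabeling, it is the update given by uniform $\pi$ and $X=Q(e)$. Theorem~\ref{thmone} therefore gives uniform consistency whenever $(1-2\gamma)^2\tau^2\to\infty$, with no extra condition in the undirected case. Applying it twice with $\xi=1$ shows that $(1-2\gamma)^2\tau^2\ge932$ already gives $M(e^{(2)})\le932/\tau^2$.
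\end{rem}

The order $1/\Delta(e)$ cannot be improved in general. In fact, the quantity bounded in \cite{ACBL} can be computed. We take $a>b$ and $\gamma>1/2$ for definiteness, and write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

\begin{theorem}[Exact one-step error]\label{thmexact}
In the two-block model, let $a=o(n)$, let $\gamma m$ be an integer, and let $\gamma\to\gamma_0\in[\frac12,1)$. Put $s=(2\gamma-1)\tau$, and assume $s\to\infty$ and $s^2=o(\lambda)$. If $\hat c(e)$ is the majority vote based on $e$, with ties broken arbitrarily, then
\[
s^2\max_{e\in\Ec^\gamma}M(\hat c(e))\longrightarrow4\varphi\bigl(\Phi^{-1}(\gamma_0)\bigr)^2\qquad\text{in probability.}
\]
\end{theorem}

\begin{rem}
The condition $s^2=o(\lambda)$ holds if $\gamma\to1/2$ or $b/a\to1$. At $\gamma_0=1/2$ the limit is $2/\pi\approx0.64$, whereas the constant in the directed bound of \cite{ACBL} is $16\log2\approx11.1$.
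\end{rem}

We now turn to the full iteration. Define
\[
D_{kl}=\max_{0\le u\le1}\sum_r\bigl\{(1-u)q_{kr}+uq_{lr}-q_{kr}^{1-u}q_{lr}^u\bigr\},\qquad D=\min_{k\ne l}D_{kl},
\]
so that $D_{kl}$ is the Chernoff--Hellinger divergence of \cite{AS}. The \emph{oracle exponent} $I$ is given by
\[
\exp(-I)=\frac1n\sum_i\exp(-w_iD).
\]
We add two assumptions, with a constant $\omega\ge1$.
\begin{itemize}
\item[(A2)] $1/\omega\le B_{kl}\le\omega$ for all $k,l$.
\item[(A3)] $I/(K\log K)\to\infty$ and $\lambda/(K^2\log K)\to\infty$.
\end{itemize}
For fixed $K$, (A3) reduces to $I\to\infty$. We assume neither assortativity nor full rank, and we put no bound on the ratios of the weights. We say that the iteration \emph{succeeds on} a set $\Ec\subset[K]^n$ if
\begin{equation}\label{eqsuccess}
\ex\Bigl[\ \sup_{\text{runs with }e^{(0)}\in\Ec}\ \ \sup_{t\ge3\min(I,\log n)}M(e^{(t)})\Bigr]\le\exp\{-(1-o(1))I\}.
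\end{equation}
Both suprema are inside the expectation. The start, the fits and the tie-breaking may all be chosen by an adversary who sees the graph.

\begin{theorem}[Separating starts]\label{thmiter}
Assume \textup{(A1)--(A3)}. The iteration succeeds on $\{e:\Delta(e)\ge16\beta K\kappa\}$.
\end{theorem}

\begin{rem}
In setting (U), with fixed $K$, fixed positive $Q$ with distinct rows, and $1\ll\lambda\ll n$, the minimax risk over a shrinking neighborhood of the model is $\exp\{-(1+o(1))I\}$ \cite[Theorem~4.1]{LWY}. For the degree-corrected planted partition model with equal communities, $I$ is the minimax exponent of \cite{GMZZ18}. These lower bounds are for undirected graphs. If $I\ge(1+\eps)\log n$ for a fixed $\eps>0$, then by Markov's inequality all the runs in (\ref{eqsuccess}) recover the communities exactly, with probability tending to one. In setting (U) this is the threshold of \cite{AS}.
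\end{rem}

\begin{rem}
Consider a planted partition model with $K$ equal communities satisfying (A2) and (A3). If $\Gamma_{kr}(e)=\delta1\{k=r\}+(1-\delta)/K$, then $\Delta(e)$ is of order $\delta^2I$. An advantage $\delta\ge C\sqrt{K\log K/I}=o(1)$ over random guessing is therefore enough. When $K\to\infty$, almost all of the initial labels may be wrong.
\end{rem}

\begin{rem}
For fixed $K$, the constant threshold in Theorem~\ref{thmiter} cannot be replaced by a vanishing one. Take the two-block model and a fixed $e\in\Ec^\gamma$ with $s^2\le1/2$. Since $\log(1+u)\le u$, the fit $\hat\pi=(1,0)$, $\hat x_1=(\frac12,\frac12)$ falls short of $\sum_i\ell_i(q_{c_i}(e);e)$ by at most $s\lambda^{-1/2}\sum_i(b_{i,c_i}-b_{i,3-c_i})$. This has mean $ns^2$ and variance at most $2ns^2$, so the fit is admissible with probability tending to one. It produces a constant labeling, which is an update of itself. This example uses the tolerance in (\ref{eqadm}).
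\end{rem}

Theorem~\ref{thmiter} asks the start to distinguish every pair of communities. But once some groups of communities have been separated, the edges into those groups may separate others. To describe this, fix $K$ and suppose that $Q\to Q^*$. For a partition $\Pc$ of $[K]$, let $F(\Pc)$ be the partition in which $k$ and $l$ share a block if and only if
\[
\sum_{r\in S}q^*_{kr}=\sum_{r\in S}q^*_{lr}\qquad\text{for every }S\in\Pc.
\]
The partition $\Pc$ is \emph{equitable} if it refines $F(\Pc)$. We call it \emph{resolving} if $F^j(\Pc)$ is the partition into singletons for some $j\ge0$.

\begin{theorem}[Weak or arbitrary starts]\label{thmweak}
Assume \textup{(A1)--(A3)}, with $K$ fixed and $Q\to Q^*$.
\begin{itemize}
\item[\textup{(i)}] In setting \textup{(U)}, suppose that the only equitable partition is the one into singletons. Then the iteration succeeds on all of $[K]^n$.
\item[\textup{(ii)}] In setting \textup{(C)}, let $Q^*$ be invertible, and suppose that every partition with two blocks is resolving. Then there is a constant $C$ such that the iteration succeeds on $\{e:\delta(e)\ge C/\sqrt\lambda\}$.
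\item[\textup{(iii)}] If $Q=Q^*$ and $\min_iw_i/\log n\to\infty$, the conditions on partitions in \textup{(i)} and \textup{(ii)} are necessary. When the relevant condition fails, with probability tending to one some run has $M(e^{(t)})\ge1/(\beta K)$ for all $t$. In case \textup{(ii)}, this run has $\delta(e^{(0)})=1$.
\end{itemize}
\end{theorem}

\begin{rem}
The hypotheses hold for almost every model. In (i) it is enough that the row sums of $Q^*$ are distinct, which is the case where degrees alone identify the communities \cite{CDR}. This is not necessary. For $K=3$, two communities may have the same expected degree, provided that it differs from that of the third and that they connect to the third differently.

In (ii), $Q^*$ is the row normalization of a symmetric positive matrix $O$, the limit of $(\mu_kB_{kl}\mu_l)$. It is enough that $\det O\ne0$ and that $\sum_{r\in S}q^*_{kr}\ne\sum_{r\in S}q^*_{lr}$ for all $k\ne l$ and all nonempty proper $S\subset[K]$. Each of these conditions says that a polynomial in $O$ is nonzero. None of the polynomials vanishes identically. Indeed, the identity matrix works for the determinant, and also when $S$ contains just one of $k,l$. Otherwise, add to it the entries $O_{kr}=O_{rk}=1$ for one $r$ on the other side of $S$. So the exceptional $O$ form a null set. In all other models, a start that carries a little information about a single community leads to the recovery of all $K$.
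\end{rem}

Finally, admissible fits are easy to find when $K$ is fixed.

\begin{prop}[Random restarts]\label{propseed}
Assume \textup{(A1)}, with $K$ fixed and $\lambda\to\infty$. There is a constant $\xi=\xi(K,\beta)$ such that the following holds for large $n$, with probability at least $1-\exp(-n)$. For every $e$, a seed is admissible with probability at least $p_0=(4\beta K)^{-K}$, conditionally on $A$.
\end{prop}

On this event, $T$ rounds of the procedure in Section~\ref{secfit}, with $N$ seeds per round, follow a run except with probability at most $T(1-p_0)^N$. Both $T$ and $N$ can be taken of order $\log n$. With a bounded number of EM steps per seed, the total cost is then $O(n\bar d\log n+n\log^2n)$.

\section{Proofs of consistency results}\label{secproofs}

We write $\Ab_{ij}=A_{ij}-p_{ij}$ and $\chi(u)=\exp(u)-1-u$.

\subsection{Proof of Theorem \ref{thmone} (one step)}

The following bound needs no assumption on the model beyond those of Section~\ref{secalg}.

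\begin{lem}\label{lemfit}
There is an event $\Omega$ of probability at least $1-\exp(-n)$ on which, for every $e$, every admissible fit and every resulting update $z$,
\[
\sum_iw_ih^2(\hat x_{z_i},q_{c_i}(e))+\sum_i\log(1/\hat\pi_{z_i})\le\kappa n.
\]
\end{lem}

\begin{proof}
For deterministic $e,z\in[K]^n$ and a nonnegative matrix $X$, let
\begin{align*}
G(e,z,X)&=\sum_i\bigl\{\ell_i(x_{z_i};e)-\ell_i(q_{c_i}(e);e)+w_ih^2(x_{z_i},q_{c_i}(e))\bigr\}\\
&=\sum_{i,r}\Bigl\{b_{ir}(e)\log\frac{x_{z_ir}}{q_{c_ir}(e)}+2w_i\Bigl(q_{c_ir}(e)-\sqrt{x_{z_ir}\,q_{c_ir}(e)}\Bigr)\Bigr\}.
\end{align*}
Terms with $q_{c_ir}(e)=0$ vanish almost surely and are omitted. For positive $X$, Lemma~\ref{lemmgf} in the Appendix, with $g_{ij}=\frac14\log\{x_{z_ie_j}/q_{c_ie_j}(e)\}$, gives $\ex\exp(G/4)\le1$.

All entries of a fit lie in $[0,2n/\lambda]$, since $\lambda\le n$. Round each $\sqrt{x_{kr}}$ up to a positive multiple of $\theta=1/(2\sqrt K\lambda)$. The logarithmic terms do not decrease, so $G$ decreases by at most
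\[
2\theta\sum_{i,r}w_i\sqrt{q_{c_ir}(e)}\le2\theta\sqrt KW=n.
\]
Here we used the Cauchy--Schwarz inequality and $\sum_{i,r}w_iq_{c_ir}(e)=W$. A rounded entry takes at most $2\sqrt{2Kn\lambda}+1\le n^3$ values. Since $4\le K^2\le n$, we have $K^2\log n\le2n\log K$. Hence there are at most $K^{2n}n^{3K^2}\le K^{8n}$ rounded triples. By Markov's inequality and the union bound, with probability at least $1-\exp(-n)$,
\[
G(e,z,X)\le32n\log K+5n\qquad\text{for all }e,\ z\text{ and all fits.}
\]
On the other hand, an update satisfies $\ell(\hat\pi,\hat X;e)\le\sum_i\{\log K+\log\hat\pi_{z_i}+\ell_i(\hat x_{z_i};e)\}$. Combined with (\ref{eqadm}), this bounds the left side of the lemma by $G(e,z,\hat X)+(\xi+1)n\log K$. It remains to note that $5\le8\log K$.
\end{proof}

Work on $\Omega$. For each fitted component $k$, choose $\phi(k)$ so that $q_{\phi(k)}(e)$ is a row of $Q(e)$ nearest to $\hat x_k$ in the metric $h$. The triangle inequality gives $h(q_{\phi(z_i)}(e),q_{c_i}(e))\le2h(\hat x_{z_i},q_{c_i}(e))$, and so
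\begin{equation}\label{eqkey}
\sum_iw_ih^2\bigl(q_{\phi(z_i)}(e),q_{c_i}(e)\bigr)\le4\kappa n.
\end{equation}
Thus the nodes with $\phi(z_i)\ne c_i$ carry a fraction $\eps\le4\kappa/\Delta(e)$ of the total weight.

These nodes include every community outside the range of $\phi$, so there are at most $\beta K\eps$ such communities. In particular, $\phi$ is a permutation if $\eps<1/(\beta K)$. In general, the number of communities with several preimages is also at most $\beta K\eps$, and they carry a fraction at most $\beta^2\eps$ of the weight. Choose a permutation that agrees with $\phi$ on all unique preimages. It shows that $M_w(z)\le(1+\beta^2)\eps$, which proves the theorem. \qed

\subsection{Proof of Theorem \ref{thmexact} (exact one-step error)}

Put $\delta=2\gamma-1$, $\zeta=\Phi^{-1}(1-\gamma_0)$ and $g=2\varphi(\zeta)$. For a standard normal $G$,
\begin{equation}\label{eqgauss}
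\ex|G-\zeta|+\zeta(2\gamma_0-1)=\ex[G\operatorname{sign}(G-\zeta)]=g.
\end{equation}
Encode $e$ by $y_j=1$ if $e_j=c_j$ and $y_j=-1$ otherwise. Then $e\in\Ec^\gamma$ means that $y$ has average $\delta$ on each community. Let $H_{ij}=-\Ab_{ij}$ if $c_i=c_j$, and $H_{ij}=\Ab_{ij}$ otherwise. Since $\delta(a-b)=s\sqrt\lambda$, the margin of the vote in favor of the true label of $i$ is, for $e\in\Ec^\gamma$,
\begin{equation}\label{eqmargin}
b_{i,c_i}(e)-b_{i,3-c_i}(e)=s\sqrt\lambda-\sum_jH_{ij}y_j.
\end{equation}

Fix $\rho>0$. Take an even integer $N\sim\rho n/s^2$, and let $v=\sqrt{N\lambda/n}$. Our assumptions give $N\to\infty$, $N=o(n)$, $v\to\infty$ and
\begin{equation}\label{eqscale}
Ns\sqrt\lambda=(\sqrt\rho+o(1))\,nv.
\end{equation}
For a set $T$ of $N$ nodes, put $X_j=v^{-1}\sum_{i\in T}H_{ij}$, and let $\sigma_k^2=v^{-2}\sum_{i\in T}p_{ij}$ for any $j$ in community $k$. Then $\sigma_1^2+\sigma_2^2=2$, so $\sigma_1+\sigma_2\le2$. The variables $X_j$, $j\notin T$, are independent. Each is a sum of independent centered terms bounded by $1/v$, with variance $\sigma_{c_j}^2+o(1)$. By the central limit theorem, its law is within $o(1)$ of that of $\sigma_{c_j}G$ in the $L^1$ Wasserstein distance, uniformly in $T$ and $j$. Moreover, $\log\ex\exp(\pm X_j)\le2$, because $\chi(u)\le u^2$ for $|u|\le1$.

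\emph{Upper bound.} Let $\rho>g^2$. Suppose that, for some $e\in\Ec^\gamma$, all nodes of some $T$ have nonpositive margin. Summing (\ref{eqmargin}) over $T$ and using (\ref{eqscale}), we get
\begin{equation}\label{equpper}
(\sqrt\rho+o(1))n\le\sum_jy_jX_j\le\sum_j\bigl(|X_j-\zeta\sigma_{c_j}|+\zeta\delta\sigma_{c_j}\bigr).
\end{equation}
The right side does not involve $e$. Fix $\eta>0$ with $g+3\eta<\sqrt\rho$. By (\ref{eqgauss}), the terms with $j\notin T$ have total mean at most $(g+o(1))n$. By Bernstein's inequality for subexponential variables, their sum exceeds $(g+\eta)n$ with probability at most $\exp(-c_\eta n)$, for some $c_\eta>0$.

For fixed signs $y'_j$, Lemma~\ref{lemmgf} gives $\log\ex\exp(\sum_{j\in T}y'_jX_j)\le2v^{-2}\sum_{i,j\in T}p_{ij}\le4N$. Hence $\sum_{j\in T}|X_j|$ exceeds $\eta n$ with probability at most $2^N\exp(4N-\eta n)$. There are only $\exp(o(n))$ sets $T$, so with probability tending to one (\ref{equpper}) fails for all of them. Every $e\in\Ec^\gamma$ then leads to fewer than $N$ errors, without relabeling.

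\emph{Lower bound.} Let $\rho<g^2$, and fix $\eta>0$ with $(1-\eta)g>\sqrt\rho$. Fix $T$ with $N/2$ nodes in each community, so that $\sigma_1=\sigma_2=1$. Fix also $J\supset T$ with $\lfloor\eta m\rfloor$ nodes in each community. For $j\notin J$, set $y_j=1$ if $X_j>\zeta$ and $y_j=-1$ otherwise. (This is a version of the clipped Hebb rule of neural network theory \cite{Som}.)

Outside $J$, the fraction of positive signs in each community tends to $\gamma_0\in(0,1)$ in probability. With probability tending to one, we can therefore complete $y$ on $J$ so that $e\in\Ec^\gamma$. We do so by a fixed rule that looks only at the signs outside $J$, and we use positive signs if no completion exists.

Let $i\in T$. The terms $H_{ij}y_j$, $j\notin J$, are independent. Given these terms and their signs $y_j$, the terms with $j\in J$ are independent and centered. Hence $\sum_jH_{ij}y_j$ has variance at most $\sum_jp_{ij}=\lambda$. By symmetry its mean is the same for all $i\in T$. By (\ref{eqgauss}) and (\ref{eqscale}), this mean equals
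\[
\frac vN\sum_{j\notin J}\ex[X_jy_j]=\Bigl(\frac{(1-\eta)g}{\sqrt\rho}+o(1)\Bigr)s\sqrt\lambda.
\]
Chebyshev's inequality shows that the right side of (\ref{eqmargin}) is negative with probability $1-O(s^{-2})$. So $\hat c(e)$ makes at least $(1-o_{\pr}(1))N$ errors. By the upper bound it makes $o(n)$ errors with probability tending to one, and then exchanging the two labels does not help. Letting $\rho\to g^2$ from both sides completes the proof. \qed

\subsection{Proof of Theorem \ref{thmiter} (separating starts)}

We prove (\ref{eqsuccess}) for the larger range $t\ge2\min(I,\log n)$. The constants in $\lesssim$ and $\asymp$ depend only on $\beta,\omega,\xi$. All $o(\cdot)$ terms are deterministic and uniform over nodes, labels and runs, and $n$ is assumed large.

For $v\in\mathbb R^K$, let $|v|=(K^{-1}\sum_rv_r^2)^{1/2}$. For a pair $k\ne l$, define $f=f^{kl}$ by $f_r=\log(q_{lr}/q_{kr})$. By (A1) and (A2), $q_{kr}\asymp1/K$ and $\|f\|_\infty\le2\log\omega$. The $r$th term in the definition of $D_{kl}$ is therefore of order $u(1-u)f_r^2/K$, whence
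\begin{equation}\label{eqD}
D_{kl}\asymp|f|^2\asymp K^2|q_k-q_l|^2.
\end{equation}
Jensen's inequality gives $I\le\lambda D$. Also $\lambda D\le n$, since the row sums of $Q$ are at most $n/\lambda$. With $D_{kk}=0$, put
\[
L(e)=\sum_iw_iD_{c_ie_i},\qquad\eps(e)=\frac1W\sum_iw_i1\{e_i\ne c_i\}.
\]
By (A1),
\begin{equation}\label{eqgamma}
\sum_{k,r}\bigl|\Gamma_{kr}(e)-1\{k=r\}\bigr|\le2\beta K\eps(e).
\end{equation}
The same bound then holds for the operator norm of $\Gamma(e)$ minus the identity.

\emph{Step 1: the first two rounds.} Work on $\Omega$. Permuting the labels in any term of a run gives another run. So whenever the map $\phi$ in (\ref{eqkey}) is a permutation, we may take it to be the identity. The assumption on $\Delta(e^{(0)})$ then gives $\eps(e^{(1)})\le1/(4\beta K)$.

Suppose that $\eps(e)\le1/(4\beta K)$. By (\ref{eqgamma}), the entries of $Q(e)$ are $O(1/K)$, and $|q_k(e)-q_l(e)|\ge\frac12|q_k-q_l|$. Hence $h^2(q_k(e),q_l(e))\gtrsim D_{kl}$, by (\ref{eqD}). In particular $\Delta(e)\gtrsim I$, so $\phi$ is a permutation by (A3). Now (\ref{eqkey}) shows that every update of $e$ belongs to
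\[
\Nc=\{z:L(z)\le C_1\kappa n\},
\]
for a constant $C_1$. Each $z\in\Nc$ has $\eps(z)\le C_1\kappa/(\lambda D)=o(1/K)$. By induction, $e^{(t)}\in\Nc$ for all $t\ge2$. Separating the nodes with $w_iD\le I/2$ from the others, we also see that each $z\in\Nc$ has at most $n\exp(-I/2)+2L(z)/I=o(n/K)$ errors.

\emph{Step 2: the fitted parameters.} Still on $\Omega$, let $e=e^{(t)}$ and $z=e^{(t+1)}$ with $t\ge2$. The nodes with $z_i=c_i=k$ make up at least half of community $k$, both in weight and in number. Lemma~\ref{lemfit} and (A3) give
\begin{equation}\label{eqparam}
h^2(\hat x_k,q_k(e))\le\frac\nu\lambda=o\bigl(\min(D,1/K)\bigr),\qquad\log(1/\hat\pi_k)\le\nu,
\end{equation}
where $\nu=2\beta K\kappa=o(I)$. By (\ref{eqgamma}) and (\ref{eqparam}), both $q_{kr}(e)$ and $\hat x_{kr}$ equal $(1+o(1))q_{kr}$. It follows that
\begin{equation}\label{eqlog}
|\log\hat x_k-\log q_k(e)|\asymp K|\hat x_k-q_k(e)|\asymp h(\hat x_k,q_k(e))=o(\sqrt D).
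\end{equation}

Fix $k\ne l$. Put $\hat f_r=\log(\hat x_{lr}/\hat x_{kr})$ and $f'_r=\log\{q_{lr}(e)/q_{kr}(e)\}$. Then $|\hat f-f'|=o(|f|)$, by (\ref{eqD}) and (\ref{eqlog}). Next, compare
\[
\exp(f'_r)-1=\frac{\{(q_l-q_k)\Gamma(e)\}_r}{q_{kr}(e)}\qquad\text{with}\qquad\exp(f_r)-1=\frac{(q_l-q_k)_r}{q_{kr}}.
\]
By (\ref{eqgamma}), the vectors of numerators differ by $o(|q_l-q_k|)$ in norm, and the denominators have ratio $1+o(1)$. Since $f$ and $f'$ have bounded entries, $|f'-f|=o(|f|)$. Thus, for a deterministic positive sequence $\eps_n\to0$,
\begin{equation}\label{eqV}
\hat f-f\in V^{kl}=\{v\in\mathbb R^K:|v|\le\eps_n|f|,\ \|v\|_\infty\le1\}.
\end{equation}

For a node with $c_i=k$, direct expansion gives
\[
\ell_i(\hat x_l;e)-\ell_i(\hat x_k;e)=\sum_j\Ab_{ij}\hat f_{e_j}+w_i\sum_r\{q_{kr}(e)-\hat x_{kr}\}\hat f_r-w_i\sum_r\hat x_{kr}\chi(\hat f_r).
\]
The middle term is $o(w_iD_{kl})$, by the Cauchy--Schwarz inequality and (\ref{eqlog}). For the last term, we use $\hat x_{kr}=(1+o(1))q_{kr}$, (\ref{eqV}) and the bound $|\chi(u)-\chi(u')|\lesssim|u-u'|(|u|+|u'|)$ for bounded $u,u'$. The result is
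\begin{equation}\label{eqscore}
\ell_i(\hat x_l;e)-\ell_i(\hat x_k;e)=\sum_j\Ab_{ij}\hat f_{e_j}-w_i\sum_rq_{kr}\chi(f_r)+o(w_iD_{kl}).
\end{equation}

\emph{Step 3: two random remainders.} This step does not use $\Omega$. Fix $\eta\in(0,1/4)$. For $c_i=k\ne l$, the oracle statistic is
\[
U_{il}=\ell_i(q_l;c)-\ell_i(q_k;c)=\sum_j\Ab_{ij}f_{c_j}-w_i\sum_rq_{kr}\chi(f_r).
\]
The entries in one row of $A$ are independent, so for $0\le u\le1$,
\begin{equation}\label{eqchernoff}
\log\ex\exp(uU_{il})\le-w_i\sum_r\bigl\{(1-u)q_{kr}+uq_{lr}-q_{kr}^{1-u}q_{lr}^u\bigr\}.
\end{equation}
Call the pair $(i,l)$ \emph{bad} if $U_{il}\ge-\nu-2\eta w_iD_{kl}$. By (\ref{eqchernoff}), this has probability at most $\exp\{\nu-(1-2\eta)w_iD_{kl}\}$. Let $Y$ be the sum of $w_iD_{c_il}$ over all bad pairs. Using $x\exp(-\eta x)\le1/\eta$ and then Jensen's inequality,
\begin{equation}\label{eqY}
\ex Y\le\frac K\eta\sum_i\exp\{\nu-(1-3\eta)w_iD\}\le\frac{Kn}\eta\exp\{\nu-(1-3\eta)I\}.
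\end{equation}

The set $V^{kl}$ is the unit ball of a norm on $\mathbb R^K$, so it has a $\frac12$-net $V_0^{kl}$ in that norm with at most $5^K$ points. The maximum of a linear function over $V^{kl}$ is at most its maximum over $2V_0^{kl}$. For $e\in\Nc$ and $c_i=k\ne l$, define
\[
R_{il}(e)=\max_{v\in2V_0^{kl}}\sum_j\Ab_{ij}g_{ij},\qquad g_{ij}=f_{e_j}-f_{c_j}+v_{e_j}.
\]
The coefficients $g_{ij}$ are bounded by a constant. Since $\|f\|_\infty^2\le K|f|^2$ and $\eps(e)=o(1/K)$,
\begin{equation}\label{eqvar}
\sum_jp_{ij}g_{ij}^2\le8\omega w_i\eps(e)K|f|^2+2w_i\sum_rq_{kr}(e)v_r^2=o(w_iD_{kl}).
\end{equation}
Now let
\[
Z=\max_{e\in\Nc}\ \max_{y\in[K]^n}\Bigl\{\frac5\eta\sum_{i:y_i\ne c_i}R_{iy_i}(e)-2L(y)-L(e)\Bigr\}.
\]
Taking $e=y=c$ shows that $Z\ge0$. Fix $e$, $y$ and one net vector for each $i$ with $y_i\ne c_i$. By Lemma~\ref{lemmgf} and (\ref{eqvar}),
\[
\log\ex\exp\Bigl(\frac5\eta\sum_{i:y_i\ne c_i}\sum_j\Ab_{ij}g_{ij}\Bigr)\le C_\eta\sum_{i:y_i\ne c_i}\sum_jp_{ij}g_{ij}^2\le L(y).
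\]
We bound each maximum in $\exp(Z)$ by a sum. The sums factor over the nodes:
\[
\ex\exp(Z)\le\sum_e\exp\{-L(e)\}\sum_y5^{K\#\{i:y_i\ne c_i\}}\exp\{-L(y)\}\le\prod_i\bigl\{1+K5^K\exp(-w_iD)\bigr\}^2.
\]
By Jensen's inequality,
\begin{equation}\label{eqZ}
\ex Z\le2K5^Kn\exp(-I).
\end{equation}

\emph{Step 4: contraction.} Return to $\Omega$ and to the labelings $e,z$ of Step 2. If $z_i=l\ne k=c_i$, then $\ell_i(\hat x_l;e)-\ell_i(\hat x_k;e)\ge\log\hat\pi_k\ge-\nu$. By (\ref{eqV}) and (\ref{eqscore}),
\[
U_{il}+R_{il}(e)\ge-\nu-\eta w_iD_{kl}.
\]
So either $(i,l)$ is bad or $R_{il}(e)\ge\eta w_iD_{kl}$. Let $y$ be obtained from $z$ by correcting the nodes for which $(i,z_i)$ is bad. The definition of $Z$ gives $3L(y)\le L(e)+Z$, and clearly $L(z)\le L(y)+Y$. Therefore
\[
L(e^{(t+1)})\le\tfrac13L(e^{(t)})+\tfrac13Z+Y\qquad(t\ge2),
\]
with the same $Y$ and $Z$ for every run.

At most $3n\exp(-I)$ nodes have $w_iD<1$, and every other error contributes at least one to $L$. Iterating the last display from $e^{(2)}\in\Nc$, we obtain
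\[
nM(e^{(t)})\le9C_1\kappa n3^{-t}+\Xi,\qquad\Xi=2Y+Z+3n\exp(-I).
\]
If $t\ge2I$, the first term is at most $n\exp(-I)\le\Xi$. If $t\ge2\log n$, it is at most $1/2$, while the left side is an integer. In both cases $nM(e^{(t)})\le2\Xi$. By (\ref{eqY}), (\ref{eqZ}) and (A3), $2\ex\Xi\le n\exp\{-(1-4\eta)I\}$. The complement of $\Omega$ contributes at most $\exp(-n)\le\exp(-I)$ to the risk. As $\eta$ is arbitrary, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thmweak} (weak or arbitrary starts)}

For a partition $\Pc$, let $\Delta_\Pc(e)$ be the minimum of $\lambda h^2(q_k(e),q_l(e))$ over $k,l$ in different blocks of $\Pc$. It equals $+\infty$ for the partition $\Pc_1$ with a single block.

\begin{lem}\label{lemrefine}
There are constants $C_2,c_2>0$ such that, on $\Omega$ and for large $n$, the following holds for all $\Pc$ and $e$. If $\Delta_\Pc(e)\ge C_2$, then every update $z$ of $e$ has $\Delta_{F(\Pc)}(z)\ge c_2\lambda$.
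\end{lem}

\begin{proof}
By (\ref{eqkey}), the nodes for which $\phi(z_j)$ and $c_j$ lie in different blocks of $\Pc$ carry a fraction at most $4\kappa/C_2$ of the weight. For $S\in\Pc$, the sum
\[
\sum_{r:\phi(r)\in S}q_{kr}(z)=\frac1W\sum_jw_jB_{kc_j}1\{\phi(z_j)\in S\}
\]
is therefore within $4\omega\kappa/C_2+o(1)$ of $\sum_{r\in S}q^*_{kr}$. If $k$ and $l$ lie in different blocks of $F(\Pc)$, these limiting sums differ for some $S\in\Pc$. There are finitely many triples $(k,l,S)$, so for large $C_2$ the displayed sums for $k$ and $l$ differ by at least a positive constant. They are also at most $\omega$. Deleting and adding coordinates does not increase $h$, so $h^2(q_k(z),q_l(z))\ge c_2$.
\end{proof}

Suppose that $\Delta_\Pc(e^{(0)})\ge C_2$ for some resolving $\Pc$. Since $\lambda\to\infty$, Lemma~\ref{lemrefine} can be applied repeatedly. It gives $\Delta(e^{(j)})\ge c_2\lambda$ if $F^j(\Pc)$ is the partition into singletons and $j\ge1$. To cover $j=0$ as well, we take $C_2\ge16\beta K\kappa$. We can choose $j$ at most the number of partitions of $[K]$, so $j\le\min(I,\log n)$ for large $n$. On $\Omega$, the run from time $j$ onward is covered by the proof of Theorem~\ref{thmiter}. Hence the iteration succeeds on the set of all such starts.

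(i) Refining $\Pc$ refines $F(\Pc)$. The partitions $F^j(\Pc_1)$ therefore become successively finer, and they stabilize at an equitable partition. By hypothesis this is the partition into singletons, so $\Pc_1$ is resolving. Every start has $\Delta_{\Pc_1}(e)=\infty$.

(ii) For large $n$, the matrix $Q^{-1}$ has bounded entries and its rows sum to one. From $\Gamma(e)=Q^{-1}Q(e)$ we see that the difference of any two rows of $\Gamma(e)$ is a combination of the vectors $q_k(e)-q_1(e)$ with bounded coefficients. Hence $\max_kh(q_k(e),q_1(e))\ge c_3\delta(e)$ for a constant $c_3>0$. Order the communities by the distance $h(q_k(e),q_1(e))$. Two consecutive distances differ by at least $c_3\delta(e)/K$. Cutting there gives a partition $\Pc$ with two blocks, and $\Delta_\Pc(e)\ge\lambda c_3^2\delta(e)^2/K^2$ by the triangle inequality. This is at least $C_2$ if $C$ is large, and $\Pc$ is resolving by hypothesis.

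(iii) Let $e^\Pc$ give node $i$ the smallest element of the block of $\Pc$ that contains $c_i$. Consider the fit with uniform $\pi$ and $X=Q(e^\Pc)$, and break ties in favor of the smallest label. Rows $k$ and $l$ of this fit coincide exactly when $k$ and $l$ share a block of $F(\Pc)$. If they do not, the calculation in (\ref{eqchernoff}) with $u=1/2$ shows that a node $i$ of community $k$ scores $l$ at least as high as $k$ with probability at most
\[
\exp\bigl\{-w_ih^2(q_k(e^\Pc),q_l(e^\Pc))/2\bigr\}=o(1/n).
\]
So with probability tending to one, $e^{F(\Pc)}$ is an update of $e^\Pc$ for every $\Pc$. If $\Pc$ is not resolving, every term of the resulting run gives two whole communities the same label, and has mismatch at least $1/(\beta K)$.

If the condition in (ii) fails, we take a nonresolving $\Pc$ with two blocks, for which $\delta(e^\Pc)=1$. If the condition in (i) fails, we take an equitable $\Pc$ other than the partition into singletons. By induction it refines every $F^j(\Pc)$, so it is not resolving. \qed

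\subsection{Proof of Proposition \ref{propseed} (random restarts)}

Constants here depend on $K$ and $\beta$. Work on the event of Lemma~\ref{lemdisp} in the Appendix, and fix $e$. Let $v_i=\lambda$ in setting (U) and $v_i=d_i$ in setting (C). Put $y_i=b_i(e)/v_i$, ignoring nodes with $v_i=0$. In setting (C), adding all coordinates shows that $|\sqrt{v_i}-\sqrt{w_i}|\le h(b_i(e),w_iq_{c_i}(e))$. By the triangle inequality, in both settings,
\[
\sum_iv_ih^2(y_i,q_{c_i}(e))\le40Kn,\qquad\sum_i(\sqrt{v_i}-\sqrt{w_i})^2\le10Kn=o(W).
\]
The second bound gives $V_k:=\sum_{i:c_i=k}v_i=(1+o(1))\mu_kW$.

Let $\bar y_k=V_k^{-1}\sum_{i:c_i=k}v_iy_i$. By convexity, $h^2(\bar y_k,q_k(e))=O(1/\lambda)$. By Markov's inequality, nodes carrying at least half of $V_k$ satisfy $h^2(y_i,q_k(e))=O(1/\lambda)$. With probability at least $p_0$, the sampled node $i_k$ is such a node of community $k$ for every $k$. The seed then satisfies $h^2(x_k,\bar y_k)=O(1/\lambda)$ and $x_{kr}\gtrsim1/\lambda$. Hence $\bar y_{kr}\lesssim x_{kr}$, and
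\[
\sum_r\Bigl(\bar y_{kr}\log\frac{\bar y_{kr}}{x_{kr}}-\bar y_{kr}+x_{kr}\Bigr)\le\sum_r\frac{(\bar y_{kr}-x_{kr})^2}{x_{kr}}\lesssim h^2(x_k,\bar y_k)=O(1/\lambda).
\]
For $x\in\Xc$, the sum $\sum_{i:c_i=k}\ell_i(x;e)$ equals $V_k\sum_r(\bar y_{kr}\log x_r-x_r)$ plus a term free of $x$. By the last display, its value at $x_k$ is within $O(n)$ of its supremum. Therefore
\[
\ell(\pi,X;e)\ge\sum_i\ell_i(x_{c_i};e)-n\log K\ge\sum_i\ell_i(q_{c_i}(e);e)-O(n),
\]
which is (\ref{eqadm}) for a suitable $\xi$. \qed

\section{Discussion}\label{secdisc}

The method tolerates poor starts because it refits the mixture in each round. The fit estimates $Q(e)$, the profiles as seen through the current labels, so those labels only have to make the profiles differ. They need not resemble the true partition.

Several questions remain. We have not shown that EM reaches an admissible fit from the single plug-in value proposed in \cite{ACBL}, and our guarantee for restarts is for fixed $K$. Uniformly random labels typically have $\delta(e)$ of order $n^{-1/2}$. They are covered by Theorem~\ref{thmweak}(i), but not in sparse symmetric models such as the balanced planted partition. Finally, (\ref{eqsuccess}) is sharp in the exponent only. From accurate starts in ordinary block models, the risk is known up to a constant factor \cite{ZA,Z26}, and we do not know whether that precision holds uniformly over the starts considered here.

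\section*{Appendix: Poisson-type bounds}

The first bound takes the place of the coupling between directed and undirected graphs in \cite{ACBL}.

\begin{lem}\label{lemmgf}
For any real numbers $g_{ij}$, in both the directed and the undirected case,
\[
\log\ex\exp\Bigl(\sum_{i,j}A_{ij}g_{ij}\Bigr)\le\frac12\sum_{i,j}p_{ij}\{\exp(2g_{ij})-1\}.
\]
Equivalently, $\log\ex\exp(\sum_{i,j}\Ab_{ij}g_{ij})\le\frac12\sum_{i,j}p_{ij}\chi(2g_{ij})$.
\end{lem}

\begin{proof}
A Bernoulli variable with mean $p$ and coefficient $u+u'$ contributes at most
\[
p\{\exp(u+u')-1\}\le\frac p2\{\exp(2u)-1\}+\frac p2\{\exp(2u')-1\}.
\]
Take $(u,u')=(g_{ij},g_{ji})$ for an undirected edge, and $(u,u')=(g_{ij},0)$ for a loop or a directed edge. Then sum over the independent variables.
\end{proof}

\begin{lem}\label{lemdisp}
With probability at least $1-\exp(-n)$, we have $\sum_ih^2(b_i(e),w_iq_{c_i}(e))\le10Kn$ for all $e\in[K]^n$.
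\end{lem}

\begin{proof}
Let $S$ be a sum of independent Bernoulli variables with mean $\theta$. Chernoff's bound and the inequality $x\log(x/\theta)-x+\theta\ge(\sqrt x-\sqrt\theta)^2$ give $\pr\{(\sqrt S-\sqrt\theta)^2\ge u\}\le2\exp(-u)$. Integrating, $\ex\exp\{(\sqrt S-\sqrt\theta)^2/2\}\le3$.

Fix $e$, and split each $b_{ir}(e)$ into its parts with $j\ge i$ and with $j<i$. Let $T_1$ and $T_2$ be the totals of $(\sqrt S-\sqrt{\ex S})^2$ over the parts of the first and second kind. Within each kind the $Kn$ parts are independent, so each total exceeds $5Kn$ with probability at most $3^{Kn}\exp(-5Kn/2)\le\exp(-1.4Kn)$. Adding coordinates does not increase $h$, so the sum in the lemma is at most $T_1+T_2$. The union bound over $e$ finishes the proof, since $2K^n\exp(-1.4Kn)\le\exp(-n)$.
\end{proof}

\end{document}
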